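\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\bf Minimax Rates for Testing Global Covariate Effects in Event Networks with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interaction data, events occur along the edges of a network, and the network may change in response to the events. We study how well one can test whether the baseline intensity is a parametric function of deterministic global covariates when this response is unknown and arbitrary. The baseline has known H\"older smoothness $s$. The local effects are bounded above and below, and are known or estimable at the parametric rate. Of the network we assume only that it always has between $\kappa n$ and $n$ edges. We find the minimax separation rate in the exposure-weighted $L^2$-distance for all $s$ and $\kappa$, up to constants if $s\neq1/2$ and up to $n^{o(1)}$ if $s=1/2$. For $s\ne1/2$, Ingster's classical rate $n^{-2s/(4s+1)}$ holds exactly when $\kappa$ stays away from zero. For $\kappa=0$ the rate has two elbows: it is $n^{-s/(2s+1)}$ for $s<1/2$, $n^{-(4s-1)/(8s)}$ for $1/2<s\le1$, and $n^{-3s/(6s+2)}$ for $s\ge1$. The optimal tests come with confidence intervals for the distance between the baseline and the parametric model.
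\end{abstract}

\section{Introduction}

Interaction data record when pairs of actors meet, write to each other or exchange goods. A standard model gives each connected pair a counting process whose intensity is a global baseline times a function of pair-specific covariates \citep{B08,PW13}. \citet{KMP21} asked whether the baseline can be explained by global covariates such as the weather. They proposed an $L^2$-test in the style of \citet{HM93}, proved that it is asymptotically normal, and derived a confidence bound for the unexplained part of the baseline.

Their set-up deliberately leaves the network without a model. This is attractive, because edges are often opened and closed in response to earlier events, by rules that the statistician does not know. We call this \emph{feedback}. Their analysis controls it through exchangeability, a law of large numbers, restrictions on hubs and the weak dependence concepts of \citet{K21}. It is natural to ask which of these conditions belong to the testing problem itself, and what the best test can achieve without them.

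We answer this in the minimax sense. Suppose that the number of edges stays between $\kappa n$ and $n$, that the baseline is $s$-H\"older and that the local effects are known and bounded above and below. Let $D$ be the $L^2$-distance from the baseline to the null model, weighted by the exposure that was actually observed. A deviation thus counts only to the extent that there were edges to reveal it. Without feedback the classical detection boundary is $D^2\asymp n^{1/(4s+1)}$. We show that under arbitrary feedback it is $D^2\asymp r_n$, where
\begin{equation}\label{eq:rate}
r_n:=\begin{cases}
\min\Big\{(n\kappa^{-2s})^{\frac1{4s+1}},\ n^{\frac1{4s}},\ n^{\frac1{2s+1}}\Big\}, & s\le1,\\[2mm]
\min\Big\{(n\kappa^{-2s})^{\frac1{4s+1}},\ (n\kappa^{1-s})^{\frac1{4s}},\ n^{\frac1{3s+1}}\Big\}, & s>1.
\end{cases}
\end{equation}
Negative powers of $\kappa=0$ are read as $\infty$. At $s=1/2$ our bounds agree only up to $n^{o(1)}$. The rates in the abstract are the per-edge values $\sqrt{r_n/n}$.

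If the size of the network is stable, no restriction on dependence is therefore needed for the classical rate. If it is not, feedback has a price that no test can avoid. For $\kappa=0$ the price is a power of $n$ at every smoothness, and for $s<1/2$ testing becomes as hard as estimating the whole baseline. The results apply equally to Aalen's multiplicative intensity model, with the number of individuals at risk in place of the number of edges.

The classical theory is presented in \citet{IS03}; for Poisson processes see \citet{IK07} and \citet{FLR11}. Exposure-weighted norms were used for estimation in Aalen's model by \citet{RB06}. Recent goodness-of-fit tests for event data include \citet{BW24} and \citet{CKL26}. The latter assume that the normalized intensity has a deterministic limit. It is well known that adaptive sampling biases standard statistics, see e.g.\ \citet{H21}. The closest earlier lower bound known to us is that of \citet{L23}, who steers the covariates of a regression to show that confidence bounds must widen under sequential design. In our problem the covariate is time and cannot be steered. Only the exposure reacts, and estimation retains its usual rate. We are not aware of earlier work on the rates \eqref{eq:rate}.

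Section \ref{sec:model} describes the model and the idea of the test. Section \ref{sec:theory} contains the results, the assumptions and the main steps of the proof. Section \ref{sec:conclusion} concludes, and the supplementary Section \ref{sec:proofs} supplies all details.

\section{Model Specification and Test Strategy}\label{sec:model}

Time runs over $[0,1]$, and $(\mathcal F_t)$ is an arbitrary filtration. For each pair $ij$ from a finite set of actors we observe a predictable edge indicator $C_{ij}(t)$, a predictable covariate $X_{ij}(t)$ and the number $N_{ij}(t)$ of events so far. The $N_{ij}$ form a multivariate counting process with intensities
\begin{equation}\label{eq:model}
\lambda_{ij}(t)=C_{ij}(t)\,\alpha(t)\,\Psi(X_{ij}(t);\beta_0).
\end{equation}
The link $\Psi$ is known and the deterministic baseline $\alpha$ is unknown. We treat $\beta_0$ as known until Corollary \ref{cor:beta}. Given a deterministic global covariate $Z$ and a known function $G$, we test
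$$H_0:\ \alpha\in\cG:=\{G(Z(\cdot);\theta):\theta\in\Theta\}.$$
Put
$$N:=\sum_{ij}N_{ij},\qquad Y(t):=\sum_{ij}C_{ij}(t)\Psi(X_{ij}(t);\beta_0),\qquad \mu(dt):=Y(t)\,dt.$$
We call $Y$ the exposure. The process $M(t):=N(t)-\int_0^t\alpha\,d\mu$ is a martingale. With $\|f\|_\mu^2:=\int_0^1f^2d\mu$, the misfit of the null model is the random variable
$$D:=\inf_{g\in\cG}\|\alpha-g\|_\mu .$$

Let $\hat\alpha$ be a predictable estimate of $\alpha$, with cumulative residual $R(t):=N(t)-\int_0^t\hat\alpha\,d\mu$. For $g\in\cG$ and $f:=\alpha-g$, the relation $dR=dM-(\hat\alpha-\alpha)d\mu$ gives, over any time interval,
\begin{equation}\label{eq:id}
\int(\hat\alpha-g)(dN-g\,d\mu)=\int f^2d\mu+\int(\hat\alpha-\alpha)\,dM+2\int f\,dM-\int f\,dR .
\end{equation}
The left side is observable and the first term on the right is our target. The next two terms are martingales, whatever the network does. Feedback can do harm only through the last term.

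We therefore make $\hat\alpha$ noisier than a good estimator would be, so that it keeps $R$ in a band of width $b$. This is a counting process version of the pursuit of a Wiener process studied by \citet{LS15}. The first martingale then has size $\sqrt n/b$, and the last term is bounded by $b$ times the variation of $f$. For Lipschitz functions these balance at $n^{1/4}$. For smoother functions we let the band adapt to the observed exposure. When $\kappa$ is not too small, we also estimate the last term from events in the immediate future and add the estimate back.

\section{Main Results}\label{sec:theory}

\subsection{Main Result}

Our only condition on the network is the following.

\textbf{Assumption (NS):} (Network Size) \emph{For some $n\ge2$ and $\kappa\in\{0,\frac1n,\dots,1\}$ we have $\kappa n\le\sum_{ij}C_{ij}(t)\le n$ for all $t$.}

Let $\cP_{n,\kappa}$ consist of all models \eqref{eq:model} that satisfy (NS) and the assumptions of Section \ref{sec:ass}. The minimax risk at separation $\rho$ is
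$$\mathcal R_{n,\kappa}(\rho):=\inf_\varphi\Big\{\sup_{\cP_{n,\kappa}:\ \alpha\in\cG}\IE\varphi+\sup_{\cP_{n,\kappa}}\IE\big[(1-\varphi)\Ind(D\ge\rho)\big]\Big\},$$
where $\varphi$ runs over all tests, possibly randomized.

\begin{theorem}\label{thm:main}
Let Assumptions (S), (G) and (B) of Section \ref{sec:ass} hold with $s>0$, and let $\gamma\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $\gamma,s,L$ and $\cG$, such that the following holds for all $n\ge n_0$ and all $\kappa$, with $r_n$ as in \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] There is an estimator $\hat D$ with
$$\sup_{\cP_{n,\kappa}}\IP\big(|\hat D-D|>C\sqrt{r_n}\big)\le\gamma/2.$$
Rejecting when $\hat D>C\sqrt{r_n}$ shows that $\mathcal R_{n,\kappa}(3C\sqrt{r_n})\le\gamma$.
\item[(ii)] If $s\ne1/2$, then $\mathcal R_{n,\kappa}(c\sqrt{r_n})\ge1-\gamma$. If $s=1/2$, this holds with $n^{-\nu}r_n$ in place of $r_n$ for every $\nu>0$, where $c$ and $n_0$ also depend on $\nu$.
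\end{enumerate}
\end{theorem}

Part (i) gives the confidence interval $\hat D\pm C\sqrt{r_n}$ for the misfit. Part (ii) also bounds its length from below, because every such interval yields a test. An unknown local parameter requires no sample splitting.

\begin{corollary}\label{cor:beta}
In the setting of Theorem \ref{thm:main}, let $\beta_0\in\mathcal B$ be unknown and let $\tilde\beta\in\mathcal B$ be any estimator computed from the same data. There is an estimator $\hat D$ such that, for every $c_0>0$ and every model in $\cP_{n,\kappa}$,
$$\IP\big(|\hat D-D|>C\sqrt{r_n}\big)\le\gamma+\IP\big(\|\tilde\beta-\beta_0\|>c_0n^{-1/2}\big).$$
Here $C$ also depends on $c_0$ and on the dimension of $\beta_0$.
\end{corollary}

\begin{remark}
Every term in \eqref{eq:rate} is needed. For $s\le1/2$ the first term gives way to the third at $\kappa=n^{-1/(2s+1)}$. For $1/2<s\le1$ it gives way to the second at $\kappa=n^{-1/(8s^2)}$. For $s>1$ all three occur, with transitions at $\kappa=n^{-1/(4s^2+3s+1)}$ and $\kappa=n^{-1/(3s+1)}$. In all cases $r_n\asymp n^{1/(4s+1)}$ if and only if $\kappa$ is bounded away from zero.
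\end{remark}

\begin{remark}
An unstable network size does no harm by itself. Suppose that $Y$ is $\mathcal F_0$-measurable and $\cG=\{g_0\}$. Given $\mathcal F_0$, the process $N$ is Poisson. Take the kernel of the projection in $L^2(\mu)$ onto piecewise polynomials of degree less than $s$ on $K$ equal intervals. Its off-diagonal double integral against $dN-g_0d\mu$ has mean $D^2+O(nK^{-2s})$ and variance $O(K+D^2)$. The choice $K\asymp n^{2/(4s+1)}$ gives the classical rate even for $\kappa=0$.
\end{remark}

\subsection{Assumptions}\label{sec:ass}

Fix $L\ge1$ and put $d:=\lceil s\rceil$. The H\"older norm on $[0,1]$ is
$$\|f\|_s:=\max_{j<d}\|f^{(j)}\|_\infty+\sup_{t\ne u}\frac{|f^{(d-1)}(t)-f^{(d-1)}(u)|}{|t-u|^{s-d+1}}.$$

\textbf{Assumption (S):} (Smoothness) \emph{$\alpha\in\Sigma:=\{f\ge0:\|f\|_s\le L\}$.}

\textbf{Assumption (G):} (Null Model) \emph{$\cG\subset\Sigma$. For each $n\ge2$, $\cG$ has an $n^{-1/2}$-net $\cG_n\subset\cG$ in the sup-norm with at most $n^L$ elements. Some $g_0\in\cG$ satisfies $\min g_0>0$ and $\|g_0\|_s<L$.}

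For large enough $L$, the net exists whenever $\Theta$ is a bounded subset of a Euclidean space and $G$ is uniformly Lipschitz in $\theta$. The function $g_0$ is used only in the lower bound.

\textbf{Assumption (B):} (Bounded Local Effects) \emph{For all covariate values $x$ and all $\beta,\beta'$ in a Euclidean set $\mathcal B\ni\beta_0$, we have $1/L\le\Psi(x;\beta)\le L$, $\Psi(0;\beta)=1$ and $|\Psi(x;\beta)-\Psi(x;\beta')|\le L\|\beta-\beta'\|$.}

The rule by which the network evolves is a nuisance parameter. The class $\cP_{n,\kappa}$ allows every rule obeying (NS) to be combined with every baseline, and the lower bound uses this freedom.

If (NS) fails with some probability, that probability is simply added to the error bound for $\hat D$. To see this, replace the network by $n$ artificial edges with covariate $0$ at all times when (NS) is violated. Under (B), the law of large numbers and the boundedness conditions of \citet{KMP21} give (NS) with high probability and with constant $\kappa$. Their conditions on hubs and weak dependence are thus not needed for the optimal rate.

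\subsection{Proof of Theorem \ref{thm:main}}

From now on $r:=r_n$ and $n$ is large. Constants $c,C$ may change from line to line. They, and all $O_P$ statements, are uniform in $n$, $\kappa$ and the model in $\cP_{n,\kappa}$. With $r_*:=n^{1/(2s+1)}$ we have
\begin{equation}\label{eq:rr}
n^{1/(4s+1)}\le r\le r_*\le r^2 .
\end{equation}
The following two propositions are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{proposition}\label{prop:upper}
There are statistics $T(g)$, $g\in\cG_n$, such that
$$\max_{g\in\cG_n}\frac{\big|T(g)-\|\alpha-g\|_\mu^2\big|}{\sqrt r\,\|\alpha-g\|_\mu+r}=O_P(1).$$
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $s\ne1/2$. There are constants $c_1,C,\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are a model $\IP_0\in\cP_{n,\kappa}$ with baseline $g_0$ and a finite mixture $\bar\IP$ of models in $\cP_{n,\kappa}$ such that the laws of the data under $\IP_0$ and $\bar\IP$ have total variation distance at most $C\eta^{3/2}$, and
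$$\bar\IP\big(\|\alpha-g_0\|_\mu<c_1\eta\sqrt r\big)\le C\sqrt\eta .$$
For $s=1/2$ the same holds with $n^{-\nu}r$ in place of $r$ and constants depending on $\nu>0$.
\end{proposition}

For (i), put $\hat D:=\min_{g\in\cG_n}\sqrt{\max(T(g),0)}$. Distinguishing whether $\|\alpha-g\|_\mu$ is smaller or larger than $\sqrt r$, we get from Proposition \ref{prop:upper} that $\hat D=\min_{\cG_n}\|\alpha-g\|_\mu+O_P(\sqrt r)$. This minimum differs from $D$ by at most $\sqrt L$.

For (ii) we must pass from the distance to $g_0$ to the distance to $\cG$. Put $\rho:=c_1\eta\sqrt r$, and let $F$ be the observable event that some $g\in\cG_n$ satisfies
$$\|g-g_0\|_\mu\ge\rho/2\quad\text{and}\quad\int(g-g_0)(dN-g_0\,d\mu)\ge\tfrac12\|g-g_0\|_\mu^2 .$$
Since $\rho^2/\log n\to\infty$, inequality \eqref{eq:unif} below gives $\IP_0(F)=o(1)$. Hence $\bar\IP(F)\le C\eta^{3/2}+o(1)$.

Suppose now that $\|\alpha-g_0\|_\mu\ge\rho$ and $D<\rho/5$. Then some $g\in\cG_n$ has $\|\alpha-g\|_\mu\le\rho/4$ and $\|g-g_0\|_\mu\ge3\rho/4$. By the Cauchy--Schwarz inequality,
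$$\int(g-g_0)(dN-g_0\,d\mu)\ge\tfrac23\|g-g_0\|_\mu^2+\int(g-g_0)\,dM .$$
By \eqref{eq:unif}, $F$ then occurs outside an event of probability $o(1)$. It follows that $\bar\IP(D<\rho/5)\le C\sqrt\eta+o(1)$. Every test therefore satisfies
$$\IE_0\varphi+\bar\IE\big[(1-\varphi)\Ind(D\ge\rho/5)\big]\ge1-C\sqrt\eta-o(1).$$
The same inequality holds for some component of the mixture, and a small $\eta$ gives (ii). For $s=1/2$ it suffices to consider small $\nu$, and the argument is the same. \qed

\section{Conclusion}\label{sec:conclusion}

When the network reacts to its events in an unknown way, the rate for testing a smooth baseline is governed by the ratio between the smallest and the largest network size. If that ratio is bounded below, arbitrary dependence costs at most a constant. Otherwise the rate follows \eqref{eq:rate}.

Several questions remain. Our tests use $s$, $L$ and $\kappa$. Their critical values are conservative, and they do not come with a limit distribution. Adaptive and practically calibrated versions would be useful. We have not determined the exact order at $s=1/2$. It would also be interesting to know how much of the loss is recovered when the feedback rule is known.

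\newpage
\begin{center}\textbf{\Large Supplement}\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Prerequisites}

We use two standard martingale inequalities, see \citet{ABGK93} and \citet{B81}. The first is Lenglart's inequality. If $U,V$ are continuous adapted increasing processes that start at zero and satisfy $\IE U_\tau\le\IE V_\tau$ for all stopping times $\tau$, then $\IP(U_1\ge x)\le y/x+\IP(V_1\ge y)$. Its version for squared martingales gives, for bounded predictable $H$ and deterministic $a>0$,
\begin{equation}\label{eq:leng}
\|H\|_\mu=O_P(a)\quad\Longrightarrow\quad\int H\,dM=O_P(a).
\end{equation}
The second follows from the exponential supermartingale and $e^y-1-y\le y^2$ for $|y|\le1$. If $z>0$ and $|zH|\le1$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:exp}
\int_0^tH\,dM\le zL\int_0^tH^2d\mu+x/z\quad\text{for all }t.
\end{equation}
Consider at most $n^L$ deterministic functions $f$ bounded by $2L$. Apply \eqref{eq:exp} to $\pm f$ with $x=C\log n$ and $z=1/(2Lj)$, $j\le n$. With probability at least $1-1/n$, all these functions satisfy
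\begin{equation}\label{eq:unif}
\Big|\int f\,dM\Big|\le C\big(\|f\|_\mu\sqrt{\log n}+\log n\big).
\end{equation}

The next three lemmas are proved in Section \ref{sec:lemmas}. All processes and stopping times constructed in them are computed from the data.

\begin{lemma}\label{lem:agg}
Let $\pi$ be a probability distribution on a finite set of functions with values in $[0,L]$. There is a predictable $\tilde\alpha$ with values in $[0,L]$ such that
$$\|\tilde\alpha-\alpha\|_\mu^2=O_P\Big(1+\min_g\big\{\|g-\alpha\|_\mu^2+\log(1/\pi_g)\big\}\Big).$$
\end{lemma}

The class $\Sigma$ has a sup-norm $\eps$-net with at most $\exp(C\eps^{-1/s})$ elements \citep{KT61}. Take $\eps=n^{-s/(2s+1)}$, and let $\pi$ be the average of the uniform distributions on this net and on $\cG_n$. We fix the resulting pilot estimator $\tilde\alpha$. It satisfies
\begin{equation}\label{eq:pilot}
\|\tilde\alpha-\alpha\|_\mu^2=O_P\big(\min\{r_*,\ D^2+\log n\}\big).
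\end{equation}

A \emph{segmentation} is a partition of $(0,1]$ into finitely many intervals $I_j=(\tau_{j-1},\tau_j]$ whose endpoints are stopping times. We write $\|f\|_{\BV(I)}:=\sup_I|f|+\int_I|f'(t)|dt$.

\begin{lemma}\label{lem:track}
Let $(I_j)$ be a segmentation, and let $b_j\ge\max(16,\log n)$ be known at time $\tau_{j-1}$. Suppose that $\sum_j\mu(I_j)/b_j^2\le Cr^2$. Then there is a bounded predictable $\hat\alpha$, with cumulative residual $R$, such that
$$\|\hat\alpha-\alpha\|_\mu=O_P(r),\qquad \max_j\,\sup_{t\in I_j}|R(t)-R(\tau_{j-1})|/b_j=O_P(1).$$
In particular, by partial integration, $|\int f\,dR|\le O_P(1)\sum_jb_j\|f\|_{\BV(I_j)}$ simultaneously for all Lipschitz $f$.
\end{lemma}

\begin{lemma}\label{lem:seg}
Let $s>1$ and $K\ge1$. There are a segmentation into at most $CK$ intervals and numbers $m_j>0$, known at time $\tau_{j-1}$, such that $\mu(I_j)\le2m_j$ and, for all $f$ with $\|f\|_s\le2L$,
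$$\sum_j\sqrt{m_j}\,\|f\|_{\BV(I_j)}\le C\sqrt K\big(\|f\|_\mu+\sqrt n\,K^{-s}\big).$$
\end{lemma}

\subsection{Details for the Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write $f=\alpha-g$. Call a term \emph{negligible} if its ratio to $\sqrt r\|f\|_\mu+r$ is $O_P(1)$, simultaneously over $g\in\cG_n$. Whenever $\|\hat\alpha-\alpha\|_\mu=O_P(r)$, both martingales in \eqref{eq:id} are negligible by \eqref{eq:leng} and \eqref{eq:unif}. We distinguish which term attains the minimum in \eqref{eq:rate}.

\emph{Case 1: $r=r_*$.} Take $T(g):=\|\tilde\alpha-g\|_\mu^2$ and use \eqref{eq:pilot}.

In the next two cases, $T(g)$ is the left side of \eqref{eq:id} over $[0,1]$, with $\hat\alpha$ from Lemma \ref{lem:track}. We have to show that $\int f\,dR$ is negligible.

\emph{Case 2: $1/2<s\le1$ and $r=n^{1/(4s)}$.} Use one interval and $b=\sqrt n/r$, which is a positive power of $n$. Let $f_1$ interpolate $f$ linearly on $\lceil r^2\rceil$ equal intervals. Then $\|f-f_1\|_\infty\le Cn^{-1/2}$ and $\|f_1\|_{\BV([0,1])}\le Cr^2/\sqrt n$. Hence $\int f_1dR=O_P(r)$. Since $\|f-f_1\|_\mu\le C$, we also have
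$$\int(f-f_1)\,dR=\int(f-f_1)\,dM-\int(f-f_1)(\hat\alpha-\alpha)\,d\mu=O_P(\log n+r).$$
Both bounds hold simultaneously over $\cG_n$.

\emph{Case 3: $s>1$ and $r=n^{1/(3s+1)}$.} Apply Lemma \ref{lem:seg} with $K=r^{3/2}$, so that $nK^{-2s}=r$. Put $b_j:=\max(r^{-1/4}\sqrt{m_j},r)$. Then $\sum_j\mu(I_j)/b_j^2\le CK\sqrt r=Cr^2$.

Merge each maximal run of intervals with $b_j=r$ into one interval. This is again a segmentation, since $b_j$ is known at the start of $I_j$. Apply Lemma \ref{lem:track} to it. A merged interval $I$ with right endpoint $\tau$ satisfies $\|f\|_{\BV(I)}\le|f(\tau)|+2\int_I|f'|$. If $\tau<1$, the next interval $I_j$ has $r<r^{-1/4}\sqrt{m_j}$ and $|f(\tau)|\le\|f\|_{\BV(I_j)}$. Therefore
$$\Big|\int f\,dR\Big|\le O_P(1)\Big(r+r^{-1/4}\sum_j\sqrt{m_j}\|f\|_{\BV(I_j)}\Big)\le O_P(1)\big(r+\sqrt r\|f\|_\mu\big).$$

In the last two cases $Y\ge\kappa n/L>0$. We will choose a bandwidth $\delta$ with $n\delta^{2s}\le r$ and put $t_*:=1-\delta$.

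We first deal with the boundary. By Taylor expansion, the restrictions of $\Sigma$ to $[t_*,1]$ have a $C(\delta^s+n^{-1/2})$-net with at most $n^C$ elements. Lemma \ref{lem:agg}, applied on this interval, gives $\bar\alpha$ with $\int_{t_*}^1(\bar\alpha-\alpha)^2d\mu=O_P(r)$.

Let $k$ be a smooth kernel with compact support in $(0,1)$, integral one and vanishing moments of orders $1,\dots,d$. Put $k_\delta:=\delta^{-1}k(\cdot/\delta)$. For $t\le t_*$ define a forward-looking version of the estimator of \citet{RH83}, and its bias:
$$\check\alpha(t):=\int\frac{k_\delta(u-t)}{Y(u)}dN(u),\qquad e(t):=\int k_\delta(u-t)\alpha(u)du-\alpha(t).$$
We have $|e|\le C\delta^s$, and $|e'|\le C\delta^{s-1}$ if $s>1$. Set
$$T(g):=\int_0^{t_*}(\hat\alpha-g)(dN-g\,d\mu)+\int_0^{t_*}(\check\alpha-g)\,dR+\int_{t_*}^1(\bar\alpha-g)^2d\mu .$$
By \eqref{eq:id} and Fubini's theorem, $T(g)-\|f\|_\mu^2$ equals, up to negligible terms,
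\begin{equation}\label{eq:corr}
\int_0^{t_*}(\check\alpha-\alpha)\,dR=\int_0^{t_*}e\,dR+\int H\,dM,\qquad H(u):=\frac1{Y(u)}\int_0^{t_*}k_\delta(u-t)\,dR(t).
\end{equation}
The process $H$ is predictable because $k$ is supported in $(0,1)$.

\emph{Case 4: $s>1$ and $r=(n\kappa^{1-s})^{1/(4s)}$.} Since $r\le n^{1/(3s+1)}$, we have $n\kappa^{3s+1}\ge1$, that is, $\kappa r\ge1$. Take $\delta:=(\kappa n)^{-1/(2s)}$, so that $n\delta^{2s}=1/\kappa\le r$. Take $\hat\alpha$ from Lemma \ref{lem:track} with one interval and $b=\sqrt n/r$. Then $b\delta^{s-1}=r$. Partial integration gives $\int_0^{t_*}e\,dR=O_P(r)$ and
$$\|H\|_\mu^2\le\frac{C\sup R^2}{\delta^2\kappa n}=O_P(b^2\delta^{2s-2})=O_P(r^2).$$
By \eqref{eq:leng}, \eqref{eq:corr} is negligible.

\emph{Case 5: $r=(n\kappa^{-2s})^{1/(4s+1)}$.} Take $\hat\alpha:=\tilde\alpha$ and $\delta:=(r/n)^{1/(2s)}$. Then $r^2=1/(\kappa\delta)$, and $r_*\le1/\delta$ by \eqref{eq:rr}. We insert $dR=dM-(\tilde\alpha-\alpha)d\mu$ and use \eqref{eq:pilot}. Since $\|e\|_\mu\le C\sqrt r$, we get $\int_0^{t_*}e\,dR=O_P(\sqrt rD+r)$, and $D\le\|f\|_\mu$. The martingale isometry and Young's convolution inequality give
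$$\|H\|_\mu^2\le\frac L{\kappa n}\int\Big(\int_0^{t_*}k_\delta(u-t)\,dR(t)\Big)^2du=O_P\Big(\frac{n/\delta+nr_*}{\kappa n}\Big)=O_P(r^2).$$
Again \eqref{eq:corr} is negligible.
\end{proof}

\subsection{Details for the Lower Bound}\label{sec:lower}

Ingster's method perturbs $g_0$ by bumps with random signs. Detection is possible because the posterior mean of a bump drifts away from zero while the bump is observed. We add smaller bumps on a cascade of finer scales. By shrinking on a small fraction of the fine intervals, the network tilts their signs just enough to cancel that drift.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $s\neq1/2$. All constants below are independent of $\eta$.

\emph{Step 1: Scales.} Put $\eps:=\sqrt{r/n}$. Let $q:=1$ if $s\le1$, and $q:=\min(\kappa^{-1/2},\sqrt r)$ if $s>1$. Then
\begin{equation}\label{eq:q}
q\ge1,\qquad q/\sqrt n\le\eps\le1,\qquad\kappa q^2\le1,\qquad r^{4s}\le nq^{2s-2}.
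\end{equation}
Put $\delta_l:=2^{-l}/\lceil\eps^{-1/s}\rceil$, and let $J\ge1$ be the smallest integer with $\delta_J^s\le q/\sqrt n$. Then $\delta_0^s\asymp\eps$ and $\delta_J^s\asymp q/\sqrt n$. Define $\Delta_l:=\eps^2\sqrt{n\delta_l}$. The inequalities $r^{2s+1}\le n$, $\kappa^{2s}r^{4s+1}\le n$ and $r^{4s}\le nq^{2s-2}$ give, in this order,
\begin{equation}\label{eq:Delta}
\Delta_0\le\eps,\qquad\kappa n\Delta_0^2\le1,\qquad\Delta_J^2\le q/n .
\end{equation}
Let $\zeta:=\min\{1/4,|s-1/2|/(s+1)\}$ and $w_l:=2^{-\zeta\min(l,J-l)}$ for $0\le l\le J$. Since $\zeta>0$, we have $\sum_lw_l\le C$. The amplitudes are
$$A_0:=\eta\eps,\qquad A_l:=\eta^{3/2}\Delta_l/w_l\quad(0<l<J),\qquad A_J:=\eta^{3/2}q/\sqrt n .$$
The sequence $\Delta_l\delta_l^{-s}$ is geometric with ratio $2^{s-1/2}$ and is bounded at $l=0$ and at $l=J$. It is therefore at most $Cw_l^{s+1}$, so that
\begin{equation}\label{eq:A}
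A_l\le C\eta(w_l\delta_l)^s\qquad(0\le l\le J).
\end{equation}
Moreover $\Delta_l/w_l\le2^{-l/4}\Delta_0$. Hence $S:=\sum_{l\ge1}A_l\le C\eta^{3/2}(\Delta_0+q/\sqrt n)$, and for small $\eta$,
\begin{equation}\label{eq:S}
S\le\eta\eps/2,\qquad\kappa nS^2\le C\eta^3 .
\end{equation}

\emph{Step 2: Baselines.} Fix $c_2>0$, depending only on $s$, with $c_2\sum_lw_l\le1/4$. Divide $(0,1]$ into intervals of length $\delta_0$, which form level $0$. An interval of level $l$ consists of two \emph{margins}, each of relative length $c_2w_l$, and a \emph{core} between them. If $l<J$, the core is halved into two intervals of level $l+1$. If $l=J$, it is divided into $\lceil q\rceil$ equal \emph{slots}. All intervals are open on the left. Intervals of level $l$ have length between $\delta_l/2$ and $\delta_l$, and the slots have total length at least $1/2$.

Let $\psi_I$ equal $1$ on the core of $I$ and $0$ outside $I$. On each margin let it be a rescaled copy of a fixed smooth monotone step that is flat at both ends. With independent uniform signs $\xi_I$, put
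$$v:=\sum_IA_{l(I)}\xi_I\psi_I,\qquad\alpha:=g_0(1+v),\qquad v_I:=\sum_{I'\supseteq I}A_{l(I')}\xi_{I'},$$
where $l(I)$ is the level of $I$. By \eqref{eq:S}, $|v|$ and $|v_I|$ are at most $2\eta\eps$. On the slots of an interval $I$ of level $J$ we have $v=v_I$ and $|v|\ge\eta\eps/2$.

We claim that $\|v\|_s\le C\eta$. Write $\omega_l:=w_l\delta_l$. The margins are disjoint, and $v$ is locally constant away from them. On a margin of level $l$, \eqref{eq:A} gives $|v^{(j)}|\le C\eta\omega_l^{s-j}$ for $1\le j\le d$, and these derivatives vanish at its endpoints. This proves the claim for $s\ge1$. For $s<1$ we use $\omega_{l+1}\le2^{-3/4}\omega_l$ to get
$$|v(t)-v(u)|\le C\eta\sum_l\omega_l^s\min(1,|t-u|/\omega_l)\le C\eta|t-u|^s .$$
Thus $|v|\le1/2$ and $\alpha\in\Sigma$ for small $\eta$.

\emph{Step 3: The network.} All covariates are zero. The network alternates between two fixed edge sets. It is \emph{on} when it has $n$ edges and \emph{off} when it has $\kappa n$ edges. It is on during a slot unless an interval containing that slot has been \emph{cancelled}, and it is off at all other times.

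Intervals of level $0$ are never cancelled. An interval of level $0<l<J$ receives one decision, at its left endpoint. An interval of level $J$ receives a decision at the left endpoint of each of its slots. No further decisions are made inside a cancelled interval. The possible decision times are distinct and deterministic.

Let $\cH_t$ be generated by the events and decisions up to time $t$. We construct the joint law $\bar\IP$ of signs and history forward in time. Expectations in the rest of the proof refer to $\bar\IP$. At a decision on $I$ at time $t$, let $I'$ be the parent of $I$, write $A:=A_{l(I)}$, and put
$$\pi_\pm:=\bar\IP(\xi_I=\pm1\mid\cH_{t-}),\qquad U_\pm:=\IE[v_{I'}\mid\cH_{t-},\xi_I=\pm1],\qquad W_\pm:=U_\pm\pm A .$$
Call the decision \emph{regular} if $|U_+|\le A/2$ and $|U_-|\le A/2$. An irregular decision cancels $I$. A regular decision keeps $I$ with probability
$$\frac{\min(\pi_+|W_+|,\ \pi_-|W_-|)}{\pi_{\xi_I}|W_{\xi_I}|}$$
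and cancels it otherwise. By induction, $\pi_+$ and $\pi_-$ are positive at every decision.

For fixed signs, this rule uses only the past and independent randomization. Hence $\bar\IP$ is a finite mixture of models in $\cP_{n,\kappa}$. At a regular decision $W_+>0>W_-$, and Bayes' formula gives
\begin{equation}\label{eq:centre}
\IE[v_I\mid\cH_t]=0\quad\text{whenever $I$ is kept at time $t$.}
\end{equation}

Put $\bar W:=\pi_+W_++\pi_-W_-=\IE[v_I\mid\cH_{t-}]$. We claim that
\begin{equation}\label{eq:cancel}
A\,\bar\IP(\text{cancel}\mid\cH_{t-})\le2|\bar W|+8\cdot\Ind(\text{irregular})\,\big(\pi_+|U_+|+\pi_-|U_-|\big).
\end{equation}
At a regular decision the probability equals $|\bar W|/|W_+|$ or $|\bar W|/|W_-|$, which is at most $2|\bar W|/A$. If both $|U_+|$ and $|U_-|$ exceed $A/2$, the claim is clear. If, say, $|U_+|\le A/2<|U_-|$, then
$$\pi_+A/2\le\pi_+W_+\le|\bar W|+3\pi_-|U_-|\quad\text{and}\quad\pi_-A/2\le\pi_-|U_-|.$$
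Adding these two inequalities proves \eqref{eq:cancel}.

\emph{Step 4: Posterior means move slowly.} Let $\mathcal I$ be a set of intervals, and let $\cK_t$ be generated by $\cH_t$ and $(\xi_I)_{I\in\mathcal I}$. Suppose that all decisions strictly between times $t'$ and $t''$ concern members of $\mathcal I$. Then every function $V$ of the signs with $|V|\le2\eta\eps$ satisfies
\begin{equation}\label{eq:filter}
\IE\big(\IE[V\mid\cK_{t''-}]-\IE[V\mid\cK_{t'}]\big)^2\le C\eta^4\eps^4n(t''-t').
\end{equation}
Indeed, the probability of a decision on $I$ depends only on the history and on $\xi_I$. These decisions therefore leave the posterior given $\cK_t$ unchanged. By Bayes' formula, the martingale $\IE[V\mid\cK_t]$ has finite variation and jumps in $(t',t'')$ only at events. Its jumps are
$$\frac{\mathrm{Cov}(V,v(t)\mid\cK_{t-})}{\IE[1+v(t)\mid\cK_{t-}]},$$
which is at most $8\eta^2\eps^2$ in absolute value. The expected number of events is at most $Ln(t''-t')$. Taking the expected quadratic variation proves \eqref{eq:filter}.

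\emph{Step 5: Cancellations are rare.} Fix $I$ of level $l\ge1$, with parent $I'=(t',t'']$. Let $B\in\cH_{t'}$ be the event that no interval strictly containing $I$ is cancelled. On $B$ we have $\IE[v_{I'}\mid\cH_{t'}]=0$. For $l>1$ this is \eqref{eq:centre}. For $l=1$ it holds because $\xi_{I'}$ is independent of $\cH_{t'}$.

Let $\mathcal I$ consist of all intervals strictly contained in $I'$. Their signs are independent of $(\cH_{t'},v_{I'})$, so $\IE[v_{I'}\mid\cK_{t'}]=0$ on $B$ as well. By \eqref{eq:filter},
$$U^*:=\Ind_B\,\IE[v_{I'}\mid\cK_{t''-}]\quad\text{satisfies}\quad\IE|U^*|\le C\eta^2\Delta_l .$$
At a decision on $I$ at time $t$, Jensen's inequality gives $\pi_+|U_+|+\pi_-|U_-|\le\IE[|U^*|\mid\cH_{t-}]$. At most one decision on $I$ is irregular. The last term in \eqref{eq:cancel}, summed over the decisions on $I$, therefore has expectation at most $8\IE|U^*|$.

We turn to $\bar W$, which we count as zero if the decision is not made. At the left endpoint of $I$, the sign $\xi_I$ is independent of the past. On $B$, the posterior mean of $v_I$ just before that time is thus a conditional expectation of $U^*$. For $l<J$ this gives $\IE|\bar W|\le C\eta^2\Delta_l$.

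For $l=J$, we apply \eqref{eq:filter} with $\mathcal I=\emptyset$ to the left margin and obtain the same bound at the first decision. At each later decision, we apply \eqref{eq:centre} and \eqref{eq:filter} to the preceding slot and obtain $\IE|\bar W|\le C\eta^2\Delta_J/\sqrt q$. By \eqref{eq:Delta}, the sum over all decisions on $I$ is at most $C\eta^2q/\sqrt n$.

Dividing by $A_l$ and recalling that $w_J=1$, we find in all cases
$$\bar\IP(I\text{ is cancelled})\le C\sqrt\eta\,w_l .$$
Each slot is therefore off with probability at most $C\sqrt\eta$. By Markov's inequality, at least half of the slots are on with probability at least $1-C\sqrt\eta$. On that event
$$\|\alpha-g_0\|_\mu^2\ge(\min g_0)^2(\eta\eps/2)^2\,n/4=:c_1^2\eta^2r .$$

\emph{Step 6: Comparison with a null model.} Under $\IP_0$, let every edge that is present have intensity $g_0$, and draw each decision from its conditional law under $\bar\IP$ given $\cH_{t-}$. This is a model in $\cP_{n,\kappa}$ with baseline $g_0$.

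By the innovation theorem \citep{B81}, the intensity of a present edge with respect to $(\cH_t)$ under $\bar\IP$ is $g_0(1+\bar v)$, where $\bar v(t):=\IE[v(t)\mid\cH_{t-}]$. The decisions drop out of the likelihood ratio. The Kullback--Leibler divergence between the two laws of the history is thus
$$\IE\int g_0\big[(1+\bar v)\log(1+\bar v)-\bar v\big]d\mu\le L\,\IE\int\bar v^2d\mu .$$
For $t$ in a slot, \eqref{eq:centre}, \eqref{eq:filter} and \eqref{eq:Delta} give
$$\IE[\Ind(\text{on at }t)\,\bar v(t)^2]\le C\eta^4\Delta_J^2/q\le C\eta^4/n.$$
So the times when the network is on contribute at most $C\eta^4$.

For general $t$, let $I$ be the interval of level $0$ that contains it. Then $|\bar v(t)|\le S+|\IE[v_I\mid\cH_{t-}]|$. Apply \eqref{eq:filter} with $\mathcal I$ the intervals strictly contained in $I$, and then Jensen's inequality. This gives $\IE\bar v(t)^2\le2S^2+C\eta^4\Delta_0^2$. By \eqref{eq:Delta} and \eqref{eq:S}, the times when the network is off contribute at most
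$$C\kappa n(S^2+\eta^4\Delta_0^2)\le C\eta^3.$$
Pinsker's inequality completes the proof for $s\ne1/2$.

For $s=1/2$, construct $v$ and the network with a smoothness $s'\in(1/2,1)$ and the rate \eqref{eq:rate} for $s'$. We still have $\alpha\in\Sigma$, because $\|v\|_{1/2}\le\|v\|_{s'}$. If $s'$ is close enough to $1/2$, the rate for $s'$ is at least $n^{-\nu}r$ for all $\kappa\in\{0\}\cup[1/n,1]$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:beta}}

We use Le Cam's discretization device. Round $\tilde\beta$ to the nearest point of a maximal $n^{-1/2}$-separated subset of $\mathcal B$, and compute the estimator of Theorem \ref{thm:main} with this value in place of $\beta_0$. If $\|\tilde\beta-\beta_0\|\le c_0n^{-1/2}$, the rounded value is one of a bounded number of deterministic points $\beta$, each within $Cn^{-1/2}$ of $\beta_0$.

Fix such a point, and let $\hat D_\beta$ and $D_\beta$ be computed with it. By (B), the ratios $\Psi(X_{ij};\beta_0)/\Psi(X_{ij};\beta)$ equal $1+O(n^{-1/2})$. Since $D\le C\sqrt n$, this gives $|D_\beta-D|\le C$.

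Girsanov's theorem provides an equivalent measure $\IP'$ under which the intensities $\lambda'_{ij}$ are given by \eqref{eq:model} with $\beta$ in place of $\beta_0$. We have $\sum_{ij}\int(\lambda_{ij}/\lambda'_{ij}-1)^2\lambda'_{ij}\,dt\le C$, and hence $\IE'(d\IP/d\IP')^2\le C$. Thus $\IP(F)\le C\sqrt{\IP'(F)}$ for every event $F$.

Theorem \ref{thm:main} applies under $\IP'$, because it asks nothing of the network beyond (NS). So $\hat D_\beta-D_\beta=O_P(\sqrt r)$ under $\IP'$, and therefore under $\IP$. A union bound over the points $\beta$ finishes the proof. \qed

\subsection{Supporting Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:agg}]
We use exponential weights \citep{V90}. Put $z:=1/(8L)$, $e_g:=g-\alpha$ and
$$\ell_g(t):=\int_0^te_g^2\,d\mu-2\int_0^te_g\,dM,\qquad W(t):=\sum_g\pi_ge^{-z\ell_g(t)} .$$
Up to a term that does not depend on $g$, $\ell_g(t)$ equals $\int_0^tg^2d\mu-2\int_0^tg\,dN$. The weights $\pi_ge^{-z\ell_g(t-)}/W(t-)$ are therefore observable. Let $\tilde\alpha$, $\bar e$ and $V$ be the weighted means of $g$, $e_g$ and $e_g^2$. Then $(\tilde\alpha-\alpha)^2=\bar e^2\le V\le L^2$. Using $e^y\le1+y+y^2$ at the jumps, we get
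$$d\log W\le-z(V+2\bar e\alpha)\,d\mu+(2z\bar e+4z^2V)\,dN\le-\frac z2V\,d\mu+(2z\bar e+4z^2V)\,dM .$$
The square of the last integrand is at most $CV$. So \eqref{eq:exp} gives $\frac z4\int V\,d\mu\le-\log W(1)+O_P(1)$.

For every $g$ we have $-\log W(1)\le z\ell_g(1)+\log(1/\pi_g)$. Finally, \eqref{eq:exp} and a union bound show that, with probability at least $1-e^{-x}$, all $g$ satisfy $\ell_g(1)\le C(\|e_g\|_\mu^2+\log(1/\pi_g)+x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
For $b\ge16$ define the Lipschitz function
$$\phi_b(x):=\frac{32Lx}{b(b+16-|x|)}\quad(|x|\le b),\qquad\phi_b(x):=2L\,\mathrm{sgn}(x)\quad(|x|>b).$$
On $I_j$, put $R_j:=R-R(\tau_{j-1})$ and $\hat\alpha(t):=\tilde\alpha(t)+\phi_{b_j}(R_j(t-))$. Between events this is an ordinary differential equation for $R_j$ with a unique solution.

For $|y|<b$ we have $\phi_b'(y)\le64L/(b+16-|y|)^2$. Considering $|x|\le b/2$, $b/2<|x|\le b$ and $|x|>b$ separately, we obtain
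$$\phi_b'(y)\le\phi_b(x)^2/L+256L/b^2\quad\text{for almost all $y$ with }|y-x|\le1 .$$
Let $\Phi_b\ge0$ be the primitive of $\phi_b$ that vanishes at $0$, and abbreviate $\phi=\phi_{b_j}(R_j)$. On $I_j$, the compensator of $\Phi_{b_j}(R_j)$ has $\mu$-density
\begin{align*}
\alpha\big[\Phi_{b_j}(R_j+1)-\Phi_{b_j}(R_j)\big]-(\tilde\alpha+\phi)\phi
&\le(\alpha-\tilde\alpha)\phi-\phi^2/2+128L^2/b_j^2\\
&\le(\alpha-\tilde\alpha)^2-\phi^2/4+128L^2/b_j^2 .
\end{align*}
Each process $\Phi_{b_j}(R_j)$ is nonnegative and starts at zero. Summing over $j$ up to an arbitrary stopping time and applying Lenglart's inequality, we get $\|\phi\|_\mu^2=O_P(r_*+r^2)$ from \eqref{eq:pilot}. With \eqref{eq:rr}, this proves the first claim.

For the second claim, note that $\hat\alpha<0$ when $R_j\le-b_j$, and that $R_j$ has no downward jumps. Hence $R_j\ge-b_j$. If $R_j(t)>b_j$, let $u$ be the supremum of the earlier times at which $R_j\le b_j$. Then $R_j(u)\le b_j+1$, and $\hat\alpha-\alpha\ge L$ on $(u,t]$. Thus
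$$R_j(t)\le b_j+1+M(t)-M(u)-L\mu((u,t]).$$
Apply \eqref{eq:exp} with $z=1$ to $\pm\Ind_{(i/n,1]}$ for $0\le i<n$. An interval of length $1/n$ has $\mu$-mass at most $L$, so
$$\sup_{u\le t}\big\{M(t)-M(u)-L\mu((u,t])\big\}=O_P(\log n).$$
Since $b_j\ge\log n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seg}]
We combine an online version of the partition of \citet{BS67} with the determinant doubling argument of \citet{APS11}.

\emph{Cells.} Put $a:=nK^{-2s-1}$. Extend $Y$ by the value $a$ outside $[0,1]$. Extend $f$ by its Taylor polynomials of degree $d-1$ at $0$ and at $1$. Let $t_k:=k$ for $k\le0$. For $k\ge1$, let $t_k$ be the first time at which the cell $\Gamma_k:=(t_{k-1},t_k]$ satisfies
$$\mu(\Gamma_k)\,|\Gamma_k|^{2s}=a .$$
This identity also holds for $k\le0$. Since $Y\le Ln$, every cell has length at least $c/K$ and mass at most $Cn/K$.

We consider the indices $k\ge1$ with $t_{k-1}<1$. They satisfy $t_k\le2$, so there are at most $CK$ of them. Let $W_k$ be the union of the $2d$ cells preceding $\Gamma_k$, and put $\Lambda_k:=2+K|W_k\cup\Gamma_k|$. Then
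\begin{equation}\label{eq:Lambda}
\sum_k\Lambda_k\le CK .
\end{equation}
Every cell in $W_k$ has mass at least $\Lambda_k^{-2s}n/K$. The number $z_k:=a/(\mu(W_k)|W_k|^{2s})$ lies in $[c\Lambda_k^{-2s},1]$.

For polynomials $p$ of degree less than $d$ and for $u\in[t_{k-1},t_k]$, put
$$V_u(p):=z_k\int_{W_k}p^2d\mu+\int_{t_{k-1}}^up^2d\mu,\qquad\sigma_u(t):=\sup_{p\ne0}\frac{p(t)^2}{V_u(p)} .$$
The function $\sigma_u$ is a polynomial of degree $2d-2\ge2$ and is known at time $u$. On $\Gamma_k$ we have
\begin{equation}\label{eq:sigma}
cK/n\le\sigma_u\le\Lambda_k^CK/n .
\end{equation}
The lower bound follows from $p=1$. For the upper bound, choose in every second cell of $W_k$ a point where $p^2$ is at most its $\mu$-average over that cell. These $d$ points are at mutual distance at least $c/K$ and within $\Lambda_k/K$ of every point of $\Gamma_k$. Lagrange interpolation gives the bound.

\emph{Rounds.} Divide $\Gamma_k$ into rounds. A round that starts at $u$ ends when $\int_u^t\sigma_ud\mu$ reaches $1$, or at $t_k$ if that comes first. In the first case $\mathrm{tr}(V_u^{-1}(V_t-V_u))=1$, so the determinant of the quadratic form at least doubles. By \eqref{eq:sigma}, $V_{t_k}\le\Lambda_k^CV_{t_{k-1}}$. There are therefore at most $C\log\Lambda_k$ rounds.

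\emph{Pieces.} Cut a round that starts at $u$ at every point where
$$h_u(t):=\max\big\{\sigma_u(t),\ (t-t_{k-1})^{2s}/a\big\}$$
is a power of two. The function $h_u$ also satisfies \eqref{eq:sigma}, and it takes each value at most $2d-1$ times. So $\Gamma_k$ is cut into at most $C\log^2\Lambda_k\le C\sqrt{\Lambda_k}$ pieces. By \eqref{eq:Lambda} there are at most $CK$ pieces in total. Their endpoints are stopping times.

For each piece $I$ there is a number $m$, known at its start, such that $1/m\le h_u\le2/m$ on $I$. The integral of $h_u$ against $\mu$ over a round is at most $2$. Hence $\mu(I)\le2m$.

\emph{Variation.} Let $p_k$ be the Taylor polynomial of $f$ of degree $d-1$ at $t_{k-1}$. Then $|f-p_k|\le C|t-t_{k-1}|^s$ and $|f'-p_k'|\le C|t-t_{k-1}|^{s-1}$. The definitions of the cells and of $z_k$ give
$$V_{t_k}(p_k)\le E_k:=2\int_{W_k\cup\Gamma_k}f^2d\mu+Ca,\qquad\sum_kE_k\le C\big(\|f\|_\mu^2+Ka\big).$$
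On a piece $I\subset\Gamma_k$ we have $m\,p_k^2\le2E_k$ and $m(t-t_{k-1})^{2s}\le2a$. Since $p_k$ has fewer than $d$ intervals of monotonicity, it follows that $\sqrt m\,\|f\|_{\BV(I)}\le C\sqrt{E_k}$. Summing over all pieces and using the Cauchy--Schwarz inequality with \eqref{eq:Lambda}, we get
$$\sum_I\sqrt m\,\|f\|_{\BV(I)}\le C\sum_k\sqrt{\Lambda_kE_k}\le C\sqrt K\big(\|f\|_\mu+\sqrt{Ka}\big).$$
As $Ka=nK^{-2s}$, the pieces intersected with $(0,1]$ form the required segmentation.
\end{proof}

\end{document}
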